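\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Which Networks Make Posterior Maximization\\ Robust to Label Noise?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A classifier trained on corrupted labels should ideally be as accurate as one trained on clean labels. Novello and Tonello proved that $f$-PML, a family of objective functions containing the cross-entropy, has this property under symmetric label noise. Their proof optimizes over all functions of the input. In this paper, we remove that assumption and determine exactly when the property holds. We allow any number of classes, any analytic generator with $f''>0$ and $f(0)$ finite, and any architecture that ends with an affine layer and a softmax. We show that $f$-PML is noise tolerant on all finitely supported distributions in exactly two cases. Either the architecture can fit arbitrary values on the inputs that it distinguishes, or the objective is the Brier score and the architecture is closed under recalibration of its outputs. The criterion is the same at every noise rate, and no ReLU network of fixed size meets it. Then, we show that without the softmax a family of power generators is noise tolerant for every architecture, and that no other generator is tolerant for all classes of networks closed under rescaling.
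\end{abstract}

\section{Introduction}

Large datasets contain wrong labels. In the simplest model of these errors, symmetric label noise, each label is replaced with probability $\eta$ by one of the other $K-1$ classes, chosen uniformly. A learning rule is noise tolerant if this corruption leaves the clean accuracy of the learned classifier unchanged \cite{manwani}.

Novello and Tonello \cite[Theorem III.7]{nt25} proved that $f$-divergence based Posterior Maximization Learning ($f$-PML) is noise tolerant for every $f$ when $\eta<(K-1)/K$. The family includes the cross-entropy (CE). They present the result as a guarantee for any architecture, but the proof assumes that the trained network outputs the exact noisy posterior. A network of fixed size need not be able to do so, and the linear example of Long and Servedio \cite{long} shows that the conclusion can then fail. For restricted classes, the literature offers sufficient conditions and individual counterexamples. Van Rooyen, Menon and Williamson \cite[Sec.~4.2]{rooyen} left open the problem of characterizing the pairs of a loss and a function class that are noise tolerant.

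In this paper, we solve that problem for $f$-PML with a softmax output. The only assumption on the architecture is that its last layer is affine and unconstrained. The hidden layers are arbitrary, and the class of networks need not be convex, smooth or finite dimensional.

Our contributions are the following:
\begin{itemize}
\item We replace the sufficient condition of \cite{nt25} with a necessary and sufficient condition on the generator and the architecture (Theorem \ref{thm:main}). Tolerance at a single positive noise rate turns out to imply tolerance at all rates.
\item We deduce that softmax ReLU networks are not noise tolerant for any fixed depth and width, any admissible $f$ and any positive noise rate. With three or more classes, the noise strictly lowers the accuracy on some distribution (Corollary \ref{cor:nets}).
\item We find all the generators for which $f$-PML on raw outputs is noise tolerant for every class of networks closed under rescaling (Theorem \ref{thm:power}). For them, the guarantee of \cite{nt25} holds with no assumption on capacity.
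\end{itemize}

\section{Related Work}

We group the earlier guarantees by what they assume.

\paragraph{Objective function correction}
Given the noise rates, a loss can be modified so that its noisy risk equals the clean risk \cite{natarajan,patrini}. In \cite{nt25}, such a correction is derived for $f$-PML, along with a correction of the estimated posterior. We study training without knowledge of the rate.

\paragraph{Robust objective functions}
Symmetric losses, whose sum over the labels is constant, are tolerant for every function class \cite{ghosh}. Recent robust losses are constructed in \cite{paquin,hu}. In \cite{rooyen}, symmetry is shown to be necessary for a stronger property, namely that the noise preserves the ranking of all randomized binary predictors. The square loss is not symmetric, but it is tolerant for linear classifiers \cite{manwani} and for all classes closed under rescaling \cite[Corollary 1]{shoham}.

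\paragraph{Unrestricted function classes}
Over all functions, every classification-calibrated binary loss is tolerant \cite[Proposition 2]{rooyen}. Multi-class results for proper losses and consistent estimators appear in \cite{olmin,priebe}. In \cite{zhu}, the authors determine the transition matrices that preserve the Bayes classifier of every distribution.

\paragraph{Restricted function classes}
Convex potentials are not tolerant for binary linear classifiers \cite{long}. In \cite{mansour}, this is extended to proper losses, and other models, such as decision trees, are shown to succeed on the same data. In \cite{tree}, the Gini criterion for splitting a tree node is proved tolerant, and a counterexample is given for the entropy criterion.

\section{Robust $f$-PML with a Fixed Architecture}

Sec.~\ref{sec:pml} and \ref{sec:arch} fix the setting. Sec.~\ref{sec:rob} states the characterization for softmax networks, and Sec.~\ref{sec:power} treats raw outputs. Sec.~\ref{sec:comp} compares both results with earlier work. The proofs are in Appendix \ref{app:proofs}.

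\subsection{Posterior Maximization with Label Noise}\label{sec:pml}

Let $K\ge2$, let $\Delta$ be the probability simplex in $\R^K$, with relative interior $\Delta^\circ$, and let $u=(1/K,\dots,1/K)$. For a convex generator $f$ with Fenchel conjugate $f^*$, $f$-PML \cite{nt24,nt25} trains a network $T:\mathcal X\to\R^K$ by maximizing
\begin{equation}\label{eq:J}
\cJ_f(T)=\E_{XY}\bigl[T_Y(X)\bigr]-\E_X\Bigl[\sum_{j=1}^K f^*(T_j(X))\Bigr].
\end{equation}
The posterior is estimated by $(f^*)'(T)$. The prediction is the class with the largest output, and ties go to the smallest index. We write $\cJ^\eta_f$ for \eqref{eq:J} with noisy labels. Symmetric noise of rate $0\le\eta<(K-1)/K$ changes the posterior $p(x)$ into
\begin{equation}
u+\lambda\,(p(x)-u),\qquad \lambda=1-\frac{K\eta}{K-1}\in(0,1].
\end{equation}

In a given class of networks, the optimum may be non-unique or not attained. The next definition adapts that of \cite{manwani,rooyen} to this situation.

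\begin{definition}
For a clean distribution $P$, let $\cA^\eta(P)$ be the set of limits of the clean accuracy along sequences in the class on which $\cJ_f^\eta$ tends to its supremum. We say that $f$-PML is \emph{noise tolerant} on $P$ at rate $\eta$ if $\cA^\eta(P)=\cA^0(P)$. The noise is \emph{harmful} on $P$ if $\max\cA^\eta(P)<\min\cA^0(P)$, and \emph{helpful} if $\min\cA^\eta(P)>\max\cA^0(P)$.
\end{definition}

Thus, when the noise is harmful or helpful, no choice among optimal or nearly optimal networks restores tolerance.

\subsection{Generators and Architectures}\label{sec:arch}

Let $V=\{z\in\R^K:\sum_j z_j=0\}$ be the space of centered logits. For $K=2$, we identify $V$ with $\R$ through the first coordinate. The softmax $\sigma$ is a diffeomorphism from $V$ onto $\Delta^\circ$. A network with logits $h:\mathcal X\to V$ enters \eqref{eq:J} through $T=f'(\sigma(h))$, so that its posterior estimate is $\sigma(h)$. With $f(t)=t\log t$ this gives the CE, as in \cite{nt25}.

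A generator is \emph{admissible} if it is continuous on $[0,\infty)$ and real analytic with $f''>0$ on $(0,\infty)$. It is of \emph{quadratic type} if
\begin{equation}
\varphi(m)=\sum_{j=1}^K f(1/K+m_j),\qquad m\in\Delta^\circ-u,
\end{equation}
is a polynomial of degree two. Pearson's generator $(t-1)^2$ is of quadratic type, and every generator of this type yields the Brier score. The Kullback--Leibler (KL), GAN and shifted log (SL) generators used in \cite{nt25} are admissible and not of quadratic type (see Appendix \ref{app:obj}).

\begin{definition}
An \emph{architecture} is a nonempty set $\cH$ of maps $\mathcal X\to V$ such that $Lh+c\in\cH$ whenever $h\in\cH$, $L:V\to V$ is linear and $c\in V$. For a finite set $S\subset\mathcal X$, let $M_S$ be the closure in $V^S$ of $\{h|_S:h\in\cH\}$.
\begin{itemize}
\item Two inputs are equivalent if every $h\in\cH$ takes the same value on them. The architecture is \emph{saturated} if, for every finite $S$, the set $M_S$ contains every element of $V^S$ that is constant on equivalence classes.
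\item The architecture is \emph{recalibrable} if $\gamma\circ Z\in M_S$ for every finite $S$, every $Z\in M_S$ and every map $\gamma$ from the values of $Z$ to $V$. For $K=2$, this is required only for nondecreasing $\gamma$.
\end{itemize}
\end{definition}

Every family of networks with an unconstrained affine last layer is an architecture. The class of all functions is saturated, and saturated architectures are recalibrable. Decision trees on $\R^d$ with at most $\ell\ge2$ leaves form a recalibrable architecture that is not saturated.

\subsection{Robustness Analysis}\label{sec:rob}

Theorem \ref{thm:main} is our main result.

\begin{theorem}\label{thm:main}
Let $K\ge2$, let $f$ be admissible, let $\cH$ be an architecture, and fix $0<\eta<(K-1)/K$. The following are equivalent.
\begin{enumerate}
\item[(a)] $f$-PML over $\cH$ is noise tolerant on every finitely supported distribution, at every rate below $(K-1)/K$.
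\item[(b)] Noise of rate $\eta$ is neither harmful nor helpful on any finitely supported distribution.
\item[(c)] $\cH$ is saturated, or $f$ is of quadratic type and $\cH$ is recalibrable.
\end{enumerate}
Moreover, if $K\ge3$ and $\cH$ is not recalibrable, then noise of rate $\eta$ is harmful on some finitely supported distribution and helpful on another.
\end{theorem}

In particular, the CE is noise tolerant if and only if the architecture is saturated.

The sufficiency of saturation is the argument of \cite{nt25}. The substance of the theorem is the implication from (b) to (c), which has three steps. First, applying the noise repeatedly drives the posterior to $u$, where the objective is almost quadratic. A tolerant rule must therefore predict like least squares. Second, the softmax is not linear, and the two rules can agree only if its leading nonlinear term is tangent to $M_S$. Together with the affine maps, this term generates all recalibrations. Third, if $M_S$ is not convex, least squares has a tie between two solutions. A non-quadratic objective breaks such a tie differently, so $M_S$ must be convex, which forces saturation.

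\subsection{Generators That Are Robust for Every Architecture}\label{sec:power}

We now drop the softmax and use the raw outputs of the network as $T$ in \eqref{eq:J}. Since outputs range over $\R$, we take generators defined on $\R$. Adding an affine function to $f$ only translates the outputs and the objective, so we normalize $f$ at $1/K$. A class of networks is \emph{closed under rescaling} if it contains $aT$ for each member $T$ and each $a>0$. This holds whenever the last layer is linear or affine and unconstrained. The expectations in \eqref{eq:J} are assumed finite.

\begin{theorem}\label{thm:power}
Let $f:\R\to\R$ be differentiable and strictly convex, with $f(t)/|t|\to\infty$ as $|t|\to\infty$ and $f(1/K)=f'(1/K)=0$. Then $f$-PML is noise tolerant for every class closed under rescaling, on every distribution and at every rate $\eta<(K-1)/K$, if and only if
\begin{equation}\label{eq:power}
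f(t)=c_+\,(t-1/K)_+^r+c_-\,(1/K-t)_+^r
\end{equation}
for some $r>1$ and $c_+,c_->0$. In that case, for every network $T$,
\begin{equation}\label{eq:scaling}
\cJ_f^\eta(\lambda^{r-1}T)=\lambda^r\cJ_f(T),\qquad
(f^*)'(\lambda^{r-1}T)=\lambda\,(f^*)'(T)+(1-\lambda)u.
\end{equation}
\end{theorem}

The objectives given by \eqref{eq:power} are concave in the outputs and do not involve $\eta$. The second identity in \eqref{eq:scaling} extends the symmetric case of the posterior formula in \cite[Theorem III.6]{nt25} to misspecified networks, with the estimate learned from clean data in place of the true posterior.

\subsection{Comparison with Related Work}\label{sec:comp}

The positive results for unrestricted classes \cite{nt25,rooyen,olmin} and the counterexamples in \cite{long,mansour,tree} each concern a particular function class. Theorem \ref{thm:main} decides every architecture, for any number of classes. It shows that adding depth or width does not remove the failure found for linear models. It also shows that the Gini criterion of \cite{tree}, which corresponds to the Brier score, is the only admissible objective that is tolerant on an unsaturated architecture. Unlike the necessity result in \cite{rooyen}, ours assumes only that accuracies agree. In Theorem \ref{thm:power}, the sufficiency for $r=2$ and $c_+=c_-$ is the known result on the square loss \cite{manwani,shoham}, whose scaling argument we extend.

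Two ingredients of the proof have precedents. Expansions of a loss around zero output are used in \cite{rooyen,shoham} to explain robustness under regularization. The generation of all motions of a finite point set by Lie brackets of a few vector fields is a technique from control theory, applied to deep networks in \cite{cuchiero,cheng}.

\section{Results for Standard Architectures}

Recall that a class of real functions has infinite pseudo-dimension if, for every $N$, there are inputs $x_1,\dots,x_N$ and thresholds $t_1,\dots,t_N$ such that the signs of $g(x_i)-t_i$ realize all $2^N$ patterns as $g$ ranges over the class.

\begin{corollary}\label{cor:nets}
Suppose that the first logits of an architecture $\cH$ have finite pseudo-dimension and that some $h\in\cH$ takes infinitely many values. Then, for every admissible $f$ and every $0<\eta<(K-1)/K$, the noise is harmful or helpful on some finitely supported distribution. If $K\ge3$, it is harmful on some such distribution.
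\end{corollary}

The hypothesis holds for affine classifiers on $\R^d$ and for feedforward ReLU networks of any fixed depth and widths \cite{bartlett}. Table \ref{tab:summary} collects the consequences.

\begin{table}[ht]
\caption{Noise tolerance on all finitely supported distributions. Each entry holds at every rate $0<\eta<(K-1)/K$.}
\label{tab:summary}
\centering
\begin{tabular}{lccc}
\toprule
Architecture & KL, GAN, SL (softmax) & Pearson (softmax) & Generators \eqref{eq:power} (raw)\\
\midrule
All functions of a fixed feature map & yes & yes & yes\\
Trees with at most $\ell\ge2$ leaves & no & yes & yes\\
Affine classifiers & no & no & yes\\
ReLU networks of fixed size & no & no & yes\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusions}

We characterized the pairs of an admissible generator and a softmax architecture for which $f$-PML tolerates symmetric label noise, and we found the generators that are tolerant on raw outputs for every class closed under rescaling. The results concern global optimization of the expected objective. The negative statements are qualitative: the distributions that we construct have posteriors close to uniform, and we give no lower bound on the change in accuracy. The question of \cite{rooyen} remains open for arbitrary losses and for classes with a constrained last layer.

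\appendices

\section{Additional Details on the Objective Functions}\label{app:obj}

\paragraph{Bregman form}
Let $f$ be admissible. For $p\in\Delta$ and $D\in\Delta^\circ$, put
\begin{equation}\label{eq:B}
B(p,D)=\sum_j\bigl[f(p_j)-f(D_j)-f'(D_j)(p_j-D_j)\bigr]
=\sum_j\int_{p_j}^{D_j}(t-p_j)f''(t)\,dt.
\end{equation}
Each summand increases strictly as $D_j$ moves away from $p_j$, and $B(p,D)\to0$ if and only if $D\to p$. Since $f^*(f'(t))=tf'(t)-f(t)$, the objective \eqref{eq:J} equals $-\E_X[B(p(X),\sigma(h(X)))]$ plus a constant. Up to a term free of $D$, the function $B$ is affine in $p$. Hence, if $\bar p$ is the mean of vectors $p^x$ with weights $w_x$,
\begin{equation}\label{eq:pool}
\sum_x w_xB(p^x,D)=\Bigl(\sum_x w_x\Bigr)B(\bar p,D)+\text{const}.
\end{equation}

If $f$ is of quadratic type, permutation symmetry gives $\varphi(m)=\varphi(0)+c\|m\|^2$ with $c>0$, so $B(p,D)=c\|p-D\|^2$. For KL, GAN and SL, $f''(t)$ equals $1/t$, $1/(t(1+t))$ and $1/(1+t)^2$. These functions are strictly convex. So the second derivative $f''(1/K+t)+f''(1/K-t)$ of $\varphi(t(e_1-e_2))$ is not constant, and the three generators are not of quadratic type.

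\paragraph{Finitely supported distributions}
We describe such a distribution by its support $S$, positive weights $w_x$, which need not be normalized, and $s\in V^S$, where $u+s_x$ is the posterior at $x$. Noise replaces $s$ by $\lambda s$. Write $M=M_S$. Maps defined on $V$ act on $V^S$ entrywise, and $c\in V$ also denotes the constant element of $V^S$. The closed set $M$ is invariant under all affine maps of $V$, so it is a cone containing $0$.

We compare two minimization problems over $M$. The \emph{$f$-problem}, which is equivalent to maximizing \eqref{eq:J}, and \emph{least squares} have the objectives
\[
R(Z)=\sum_{x\in S}w_xB(u+s_x,\sigma(Z_x)),\qquad
\|m-s\|_w^2=\sum_{x\in S}w_x\|m_x-s_x\|^2 .
\]
The \emph{top classes} of a vector are the indices of its largest coordinates. A \emph{pattern} is a map $\pi:S\to\{1,\dots,K\}$. Its accuracy is $1/K+\Gamma_s(\pi)/\sum_xw_x$, where $\Gamma_s(\pi)=\sum_xw_xs_{x,\pi(x)}$. For a nonempty $G\subset S$, we write $\bar s_G$ for the weighted mean of $s$ on $G$.

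\paragraph{Expansions at the uniform posterior}
The derivative of $\sigma$ at $0$ is $1/K$ times the identity of $V$. So \eqref{eq:B} gives, as $(m,z)\to(0,0)$,
\begin{equation}\label{eq:quad}
B(u+m,\sigma(z))=\Bigl(\frac{f''(1/K)}{2K^2}+o(1)\Bigr)\,\|z-\sigma^{-1}(u+m)\|^2 .
\end{equation}
Let $\Pi$ be the orthogonal projection onto $V$. With logarithms and powers taken coordinatewise, $\sigma^{-1}(u+m)=\Pi\log(1+Km)$. Therefore
\begin{equation}\label{eq:link}
\sigma^{-1}(u+m)=K\bigl(m+q(m)+O(\|m\|^{k+1})\bigr),
\end{equation}
where $k=2$ and $q(m)=-\frac K2\Pi(m^2)$ if $K\ge3$, while $k=3$ and $q(m)=\frac43m^3$ if $K=2$.

\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem \ref{thm:main}}

Clearly (a) implies (b). We first prove that (c) implies (a). Lemmas \ref{lem:generic}--\ref{lem:convex} then give the remaining claims. Throughout, ``never harmful'' and ``never helpful'' refer to the fixed rate $\eta$ and to all finitely supported distributions.

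\subsubsection{Sufficiency}

\begin{lemma}\label{lem:cal}
Let $\cH$ be recalibrable. If $Z$ solves the $f$-problem, then $\sigma(Z)=u+\bar s_G$ on each level set $G$ of $Z$. If $m$ solves least squares, then $m=\bar s_G$ on each level set $G$ of $m$.
\end{lemma}
\begin{proof}
A small change of the common value on one level set keeps a point in $M$. By \eqref{eq:B} and \eqref{eq:pool}, moving the value of $\sigma(Z)$ on $G$ toward $u+\bar s_G$ strictly lowers $R$, unless the two are equal. The same argument applies to least squares.
\end{proof}

Suppose that $\cH$ is saturated. By \eqref{eq:pool}, along every minimizing sequence of the noisy problem, $\sigma(Z)$ tends to $u+\lambda\bar s_G$ on each equivalence class $G$. The prediction on $G$ is thus eventually a top class of $\bar s_G$. The resulting accuracy depends neither on the sequence nor on $\lambda$.

Suppose that $f$ is of quadratic type and $\cH$ is recalibrable. Call a pattern $\pi$ optimal if it is predicted by all members of some minimizing sequence of networks. The set $\cA^\eta$ consists of the clean accuracies of the patterns that are optimal for $\lambda s$. Let $O_\pi\subset V^S$ be the open cone where $\pi(x)$ is the only top class at each $x$. An arbitrarily small bias, decreasing in the class index, makes the predictions of a network on $S$ strict without changing them. Hence $\pi$ is optimal if and only if $\inf_{M\cap O_\pi}R=\inf_MR$.

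By recalibrability, $Z\mapsto m=\sigma(Z)-u$ maps $M$ onto $M\cap(\Delta^\circ-u)^S$. This map preserves top classes and turns $R$ into $c\|m-s\|_w^2$. By Lemma \ref{lem:cal}, the points of $M$ nearest to $s$ lie in $(\Delta-u)^S$, and multiplication by $1-\varepsilon$ moves them into its interior. It follows that $\pi$ is optimal for $s$ if and only if the closure of $M\cap O_\pi$ contains a point of $M$ nearest to $s$. Both sets are cones, so this condition is the same for $s$ and $\lambda s$. This proves (a).

\subsubsection{Reduction to least squares}

\begin{lemma}\label{lem:generic}
Fix $S$ and a compact set of positive weight vectors. There is $\rho>0$ such that the following hold for each $w$ in this set.
\begin{enumerate}
\item[(i)] If $\|s\|<\rho$, every minimizing sequence of $R$ eventually satisfies $\max_x\|Z_x\|\le1$.
\item[(ii)] If $s^n\to0$, $Z^n$ solves the $f$-problem for $s^n$, and $z^n=\sigma^{-1}(u+s^n)$, then $\|Z^n-z^n\|_w\le(1+o(1))\dist_w(z^n,M)$.
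\item[(iii)] For almost every $s$ with $\|s\|<\rho$, each of the two problems has a unique solution, and this solution has distinct coordinates at every $x$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix $\varepsilon>0$. By \eqref{eq:B}, $B(p,\sigma(z))$ is bounded away from zero for $\|z\|\ge\varepsilon$ and $p$ close to $u$. On the other hand, $R(0)\to0$ as $s\to0$. This proves (i) and shows that $Z^n\to0$. The points of $M$ nearest to $z^n$ also tend to $0$. Comparing $Z^n$ with them in \eqref{eq:quad} proves (ii).

For (iii), both problems amount to maximizing
\[
\Phi_s(Z)=\sum_xw_x\bigl[\langle s_x,A(Z_x)\rangle-U(Z_x)\bigr]
\]
over $M$, with $U$ smooth. Here $A(z)=z$ for least squares and $A(z)=\Pi f'(\sigma(z))$ for the $f$-problem. In both cases $A$ is injective. Indeed, if $f'(D)-f'(D')$ has equal coordinates, then the coordinates of $D-D'$ have the same sign and sum to zero. The function $s\mapsto\max_M\Phi_s$ is convex, and each maximizer $Z$ provides the subgradient $(w_xA(Z_x))_x$. A convex function is differentiable almost everywhere, so the maximizer is almost always unique.

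Now fix $x$ and $j\ne l$, and put $d=e_j-e_l$. Call $s$ bad if it has a maximizer with $Z_{xj}=Z_{xl}$. The bad set is closed in the ball. Suppose that two bad points $s,s'$ differ only by $td$ in the entry $x$, with $t\neq0$, and let $Z,Z'$ be such maximizers. The function $\Phi_{s'}-\Phi_s$ vanishes at $Z$ and $Z'$, so $Z$ maximizes both $\Phi_s$ and $\Phi_{s'}$. Both are therefore stationary at $Z$ along the line $Z+\R d\subset M$, and so is $\langle d,A(Z_x)\rangle$. But the derivative of the latter is $2$ for least squares and $2\sigma_j(Z_x)f''(\sigma_j(Z_x))>0$ for the $f$-problem. Thus each line in this direction has at most one bad point, and the bad set is null by Fubini's theorem.
\end{proof}

By (i), solutions exist for $\|s\|<\rho$, and limits of solutions along a convergent sequence $(w,s)$ are solutions. For $s$ as in (iii), let $\pi_f(s)$ and $\pi_2(s)$ be the patterns of the solutions of the $f$-problem and of least squares. Every minimizing sequence of networks eventually predicts $\pi_f(s)$.

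\begin{lemma}\label{lem:ls}
Fix $S$ and $w$. For almost every $s$ with $\|s\|<\rho$, the following hold. If the noise is never harmful, then $\Gamma_s(\pi_2(s))\ge\Gamma_s(\pi_f(s))$. If it is never helpful, the reverse inequality holds. Under (b), $\pi_f(s)=\pi_2(s)$.
\end{lemma}
\begin{proof}
For almost every $s$, all the points $\lambda^ns$, $n\ge0$, satisfy Lemma \ref{lem:generic}(iii). Let $Z^n$ solve the $f$-problem for $\lambda^ns$. By Lemma \ref{lem:generic}(ii) and \eqref{eq:link}, $Z^n/(K\lambda^n)$ converges to the point of $M$ nearest to $s$. So $\pi_f(\lambda^ns)=\pi_2(s)$ for large $n$.

Apply the hypothesis to the clean distribution $(w,\lambda^ns)$, and note that $\Gamma_{\lambda^ns}=\lambda^n\Gamma_s$. The sequence $\Gamma_s(\pi_f(\lambda^ns))$ is nondecreasing if the noise is never harmful, and nonincreasing if it is never helpful. This gives both inequalities. Finally, outside finitely many hyperplanes, $\Gamma_s$ is injective on patterns.
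\end{proof}

\subsubsection{Tolerance implies recalibrability}

Fix $S$ and $Z\in M$. We magnify $M$ around $Z$. By the compactness theorem for set convergence \cite[Theorem 4.18]{rw}, there is a sequence $\tau_n\downarrow0$ such that the sets $Q_n=(M-Z)/\tau_n$, which contain $0$, converge to a closed set $Q$. This means that every point of $Q$ is the limit of a sequence $\xi_n\in Q_n$, and that every cluster point of such a sequence lies in $Q$. We use two consequences.
\begin{enumerate}
\item[(Q1)] $Q$ is invariant under adding $LZ+c$, for $L$ linear and $c\in V$. To see this, apply $z\mapsto z+\tau_n(Lz+c)$ to $Z+\tau_n\xi_n\in M$.
\item[(Q2)] Suppose that $y_n\to y$, $\xi_n\in Q_n$ and $\|\xi_n-y_n\|_w\le(1+o(1))\dist_w(y_n,Q_n)$. Then $(\xi_n)$ is bounded, and its cluster points are points of $Q$ nearest to $y$. This holds because $\limsup_n\dist_w(y_n,Q_n)\le\dist_w(y,Q)$.
\end{enumerate}
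For $i\in S$, let $v^i=q(Z-Z_i)\in V^S$, with $q$ as in \eqref{eq:link}. Its entry at $i$ is zero.

\begin{lemma}\label{lem:anchor}
Let $w$ be positive, $i\in S$ and $\xi\in Q$. Suppose that $t<0$ and the noise is never harmful, or that $t>0$ and the noise is never helpful. Then every point $\xi'\in Q$ nearest to $\xi+tv^i$ in $\|\cdot\|_w$ satisfies $\xi'_i=\xi_i$. If $K\ge3$, either assumption on the noise gives this for all $t$.
\end{lemma}
\begin{proof}
Subtracting a constant from $Z$ does not change $Q_n$ or $v^i$. With (Q1), we may therefore assume $Z_i=0$ and $\xi_i=0$. Put $v=q(Z)$ and $y=\xi+tv$, and suppose that $\xi'_i\ne0$.

Let $j$ index a smallest coordinate of $\xi'_i$. Choose a small $c\in V$ with top class $j$, such that every $\xi_x+c$ has distinct coordinates and $j$ is not a top class of $\xi'_i+c$. Put $e=\delta(\xi'-y)\neq0$, with $0<\delta<1$. Moving a point toward a nearest point makes the latter unique, so $\xi'+c$ is the only point of $Q$ nearest to $y+c+e$. The points of $Q$ nearest to $\xi+c+e$ are within $2\|e\|_w$ of $\xi+c$. Take $\delta$ so small that all points within $3\|e\|_w$ of $\xi+c$ have, at each $x$, the same strict ordering of coordinates as $\xi_x+c$.

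Let $a_n=(|t|\tau_n)^{1/(k-1)}$. Given $\zeta\in V^S$, choose $\zeta_n\to\zeta$ such that
\[
s^n=a_n(Z+\tau_n\zeta_n)
\]
avoids the null set of Lemma \ref{lem:ls}. By \eqref{eq:link},
\[
\sigma^{-1}(u+s^n)=Ka_n\bigl(Z+\tau_n(\zeta+|t|v+o(1))\bigr).
\]
We call these two vectors the targets of least squares and of the $f$-problem. They have the same top classes. Write the respective solutions as $a_n(Z+\tau_n\alpha_n)$ and $Ka_n(Z+\tau_n\beta_n)$, with $\alpha_n,\beta_n\in Q_n$. By (Q2) and Lemma \ref{lem:generic}(ii), the sequences $\alpha_n$ and $\beta_n$ are bounded and cluster at points of $Q$ nearest to the rescaled targets $\zeta$ and $\zeta+|t|v$, respectively.

If $t<0$, take $\zeta=y+c+e$, and call the $f$-problem first and least squares second. If $t>0$, take $\zeta=\xi+c+e$, and reverse the names. In both cases, the first problem has rescaled target $\xi+c+e$ and the second has $y+c+e$. By Lemma \ref{lem:ls}, the second solution is at least as accurate as the first.

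For large $n$, the target and the solution of the first problem have the same unique top class at every $x$. It is the class that maximizes $\xi_x+c$ among the top classes of $Z_x$. So the first solution predicts the Bayes pattern, which is the unique maximizer of $\Gamma_{s^n}$. The second solution must then predict it too. At $i$, this pattern is $j$. But the second solution at $i$ is a positive multiple of $\xi'_i+c+o(1)$, for which $j$ is not a top class. This is a contradiction.

If $K\ge3$, then $q$ is even. Applying the above to $-Z$, $-Q$ and $-\xi$ gives the other sign of $t$.
\end{proof}

\begin{lemma}\label{lem:recal}
Suppose that (b) holds, or that $K\ge3$ and the noise is either never harmful or never helpful. Then $\cH$ is recalibrable.
\end{lemma}
\begin{proof}
In each case, Lemma \ref{lem:anchor} applies for all $t\in\R$.

\emph{Step 1: $Q+\R v^i\subset Q$ for every $i$.}
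For $I\subset S$, let $Q^I$ be the closure of the projection of $Q$ onto $V^I$, and consider the linear space $\Lambda_I=\{y\in V^I:Q^I+\R y\subset Q^I\}$. By (Q1), it contains the affine functions of $Z|_I$. We show by induction on $|I|$ that $v^i|_I\in\Lambda_I$ for all $i\in S$. The case $I=\emptyset$ is trivial.

Let $i\in I$, $\xi\in Q$ and $y=\xi+tv^i$. By induction, $y|_{I\setminus\{i\}}\in Q^{I\setminus\{i\}}$. Give weight $1$ to the points of $I\setminus\{i\}$ and weight $\varepsilon$ to all the others. Then $\dist_w(y,Q)\to0$ as $\varepsilon\to0$, so the nearest points converge to $y$ on $I\setminus\{i\}$. By Lemma \ref{lem:anchor}, they agree with $y$ at $i$. Hence $y|_I\in Q^I$, which proves $v^i|_I\in\Lambda_I$.

Now let $i\notin I$. If $K\ge3$, then $v^i-v^{i'}$ is an affine function of $Z$ for any $i'\in I$, and the claim follows. If $K=2$ and $Z$ is constant on $I$, then $v^i|_I$ is constant. If $K=2$ and $Z$ takes two values $b\ne b'$ on $I$, we use that $1$, $z$, $(z-b)^3$ and $(z-b')^3$ span the cubic polynomials. This completes the induction.

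\emph{Step 2: tangent fields.}
A \emph{normal} at $Z\in M$ is a vector $\nu=y-Z$, where $Z$ is a point of $M$ nearest to $y$ in the unweighted norm. It satisfies
\begin{equation}\label{eq:normal}
\langle\nu,Z'-Z\rangle\le\tfrac12\|Z'-Z\|^2\qquad(Z'\in M).
\end{equation}
In particular, $\langle\nu,\xi\rangle\le0$ on $Q$, so $\nu$ is orthogonal to $\Lambda_S$. Call a smooth field $g:V\to V$ \emph{tangent} if $\langle\nu,g(Z)\rangle=0$ for all $Z\in M$ and all normals $\nu$ at $Z$. Step 1 applies at every $Z$. It shows that the affine fields and $q$ are tangent and, if $K=2$, that all cubic polynomials are tangent.

The local flow of a tangent field, applied entrywise, preserves $M$. This is Bony's invariance theorem \cite{bony}. Indeed, along an integral curve $y(t)$, with $Z$ nearest to $y(t)$, the upper right derivative of $\dist(y(t),M)^2$ is at most $2\langle y-Z,g(y)-g(Z)\rangle\le C\dist(y,M)^2$, and Gronwall's inequality applies. Conversely, by \eqref{eq:normal}, $g$ is tangent if $M$ contains curves $Z\pm tg(Z)+o(t)$, $t\downarrow0$, for each $Z\in M$. Conjugating flows by linear maps and taking commutators of flows, we see that tangency is preserved by linear changes of coordinates and by Lie brackets. By definition, it is also preserved by linear combinations and smooth pointwise limits.

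\emph{Step 3: a normal at $Z$ sums to zero on each level set of $Z$.}
For $K=2$, the identity $[z^2\partial,z^n\partial]=(n-2)z^{n+1}\partial$ shows that all polynomial fields are tangent. The claim follows by interpolation.

Let $K\ge3$. Call a field non-radial if $z$ and $g(z)$ are linearly independent for some $z$. Suppose that $g$ is a tangent, non-radial, homogeneous polynomial field of degree $n\ge2$. Choose a basis $b_1,b_2,\dots$ of $V$ with $g(b_2)=b_1$, and use it for coordinates. With $L_\varepsilon=\mathrm{diag}(\varepsilon^n,\varepsilon,\varepsilon^{3/2},\dots,\varepsilon^{3/2})$,
\[
L_\varepsilon^{-1}g(L_\varepsilon z)=\varepsilon^nL_\varepsilon^{-1}\bigl(z_2^nb_1+O(\varepsilon^{1/2})\bigr)\longrightarrow z_2^nb_1
\qquad(\varepsilon\downarrow0).
\]
After a change of coordinates, every field $\theta(z)^nb$, with $\theta$ a linear form and $\theta(b)=0$, is therefore tangent.

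The field $q$ is non-radial, since $q(e_1-e_2)$ is nonzero and orthogonal to $e_1-e_2$. So the conclusion holds for $n=2$. If it holds for $n$, then the bracket
\[
[z_2^n\partial_1,\;z_1^2\partial_2]=2z_1z_2^n\,\partial_2-nz_1^2z_2^{n-1}\,\partial_1
\]
is tangent. It has degree $n+1$ and is non-radial at $b_1+b_2$. Hence the conclusion holds for all $n$, the cases $n\le1$ being affine.

Let $\nu$ be a normal at $Z$, let $G$ be a level set of $Z$, and let $\theta\ne0$ be injective on the values of $Z$. Polynomial interpolation in $\theta$ shows that $\sum_{x\in G}\nu_x$ is orthogonal to $\ker\theta$. Two non-proportional choices of $\theta$ show that this sum is zero.

\emph{Step 4.}
By Step 3, every smooth field is tangent. Hence $M$ is invariant under the flows of all compactly supported smooth fields. Compositions of these flows carry any finite list of distinct points of $V$ to any other list of distinct points of the same length, provided the two have the same order when $\dim V=1$. One moves the points one at a time, along paths that avoid the others. Lists with repetitions are limits of such lists, and $M$ is closed. So $\cH$ is recalibrable.
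\end{proof}

\subsubsection{Non-quadratic generators}

\begin{lemma}\label{lem:convex}
If (b) holds and $f$ is not of quadratic type, then $\cH$ is saturated.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:recal}, $\cH$ is recalibrable. It suffices to show that each $M=M_S$ is convex. In that case $M$ is a linear space, and the level sets of a generic $Z\in M$ are exactly the equivalence classes in $S$. The recalibrations of $Z$ then span all the elements that are constant on these classes.

Suppose that $M$ is not convex, and take unit weights. A nonempty closed subset of Euclidean space to which every point has a unique nearest point is convex \cite{motzkin}. So some $y\in V^S$ has several nearest points in $M$. Fix $x\in S$ at which they do not all agree. By Lemma \ref{lem:cal}, their values at $x$ belong to the finite set $\cC=\{\bar y_G:\emptyset\ne G\subset S\}$. Among these values, pick two distinct ones at minimal distance. After adding a constant to $y$, they are $\alpha$ and $-\alpha$.

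Since $\varphi$ is not quadratic, its third derivative $\varphi'''(b_0)$ is nonzero at some $b_0$. We may assume that $\alpha$ has distinct coordinates and that
\begin{equation}\label{eq:cubic}
\varphi'''(b_0)[d,d,d]\ne0\quad\text{for every difference $d$ of distinct elements of $\cC$}.
\end{equation}
For $K=2$, this is automatic. For $K\ge3$, apply a generic rotation of $V$ to $y$. The rotation group is connected and transitive on spheres, so each condition excludes only the zeros of a nonzero analytic function.

Take $\rho$ from Lemma \ref{lem:generic} for weights in $[1,2]$. Let $\Omega$ be the set of $(a,b)\in(0,\infty)\times V$ such that
\begin{itemize}
\item $s=ay+b$ satisfies $\|s\|<\rho$;
\item each $b+a\gamma$, $\gamma\in\cC$, lies in $\Delta^\circ-u$ and has distinct coordinates;
\item the top classes $j_+$ of $b+a\alpha$ and $j_-$ of $b-a\alpha$ differ.
\end{itemize}
This set is open. It is nonempty, because we can take $a$ small and $b$ generic and much smaller than $a$.

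Fix $(a,b)\in\Omega$ and $0<|t|<1$. Add a mass $\varepsilon$ at $x$, with posterior $u+\theta_t$, where $\theta_t=b+ta\alpha$. By \eqref{eq:pool}, up to constants, the two objectives become
\[
R(Z)+\varepsilon B(u+\theta_t,\sigma(Z_x)),\qquad \|m-s\|^2+\varepsilon\|m_x-\theta_t\|^2 .
\]
As $\varepsilon\downarrow0$, the solutions of each problem cluster at unperturbed solutions that minimize the added term among all unperturbed solutions.

Let $t>0$. By the minimality in the choice of $\pm\alpha$, the point $b+a\alpha$ is strictly closer to $\theta_t$ than any other value at $x$ of an unperturbed least squares solution. So, for small $\varepsilon$, all least squares solutions have $j_+$ as their only top class at $x$. This persists under small changes of the posterior. By Lemma \ref{lem:ls}, $\pi_f=\pi_2$ on a dense set of posteriors. Hence some solution of the perturbed $f$-problem has $j_+$ among its top classes at $x$. For $t<0$, the same holds with $j_-$.

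Let $\varepsilon\downarrow0$, and then let $t\to0$ from each side. We obtain two solutions $Z^\pm$ of the unperturbed $f$-problem such that $j_\pm$ is a top class of $Z^\pm_x$. Both minimize $B(u+b,\sigma(Z_x))$ among the solutions. By Lemma \ref{lem:cal}, $\sigma(Z^\pm_x)=u+b+a\gamma_\pm$ with $\gamma_\pm\in\cC$. Each of these vectors has a single top class, so $\gamma_+\ne\gamma_-$, and
\begin{equation}\label{eq:tie}
B(u+b,u+b+a\gamma_+)=B(u+b,u+b+a\gamma_-).
\end{equation}

Since $\cC$ is finite, one pair $\gamma_+\ne\gamma_-$ satisfies \eqref{eq:tie} on a subset of $\Omega$ of positive measure. By analyticity, it satisfies \eqref{eq:tie} on the whole convex open set of $(a,b)\in\R\times V$ where the arguments lie in $\Delta^\circ$. For each $b\in\Delta^\circ-u$,
\[
B(u+b,u+b+a\gamma)=\frac{a^2}{2}\varphi''(b)[\gamma,\gamma]+\frac{a^3}{3}\varphi'''(b)[\gamma,\gamma,\gamma]+O(a^4).
\]
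Write $\kappa_{++-}=\varphi'''(b_0)[\gamma_+,\gamma_+,\gamma_-]$, and similarly for the other signs. The coefficients of $a^3$ in \eqref{eq:tie} give $\kappa_{+++}=\kappa_{---}$. The coefficients of $a^2$ agree for all $b$. Differentiating them along $\gamma_+$ and $\gamma_-$ gives $\kappa_{+++}=\kappa_{+--}$ and $\kappa_{++-}=\kappa_{---}$. Thus all four numbers are equal, and for $d=\gamma_+-\gamma_-$,
\[
\varphi'''(b_0)[d,d,d]=\kappa_{+++}-3\kappa_{++-}+3\kappa_{+--}-\kappa_{---}=0 .
\]
This contradicts \eqref{eq:cubic}.
\end{proof}

Lemmas \ref{lem:recal} and \ref{lem:convex} show that (b) implies (c). The last sentence of the theorem is the contrapositive of Lemma \ref{lem:recal} for $K\ge3$. \qed

\subsection{Proof of Theorem \ref{thm:power}}

Put $F(t)=f(1/K+t)$ and $s(x)=p(x)-u$. Then $f^*(t)=t/K+F^*(t)$, and
\begin{equation}\label{eq:raw}
\cJ^\eta_f(T)=\E_X\sum_j\bigl[\lambda s_j(X)T_j(X)-F^*(T_j(X))\bigr].
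\end{equation}
The function $F^*$ is differentiable, strictly convex and superlinear, with minimum $F^*(0)=0$.

Assume \eqref{eq:power}. Then $F^*$ is positively homogeneous of degree $r'=r/(r-1)$, and \eqref{eq:scaling} follows from \eqref{eq:raw}. The map $T\mapsto\lambda^{r-1}T$ is a bijection of the class and preserves predictions. By \eqref{eq:scaling}, it maps the clean maximizing sequences onto the noisy ones. So $\cA^\eta(P)=\cA^0(P)$.

Conversely, assume tolerance. Take three inputs $x_1,x_2,x_3$ with weights $w_1,w_2,w_3$. At $x_i$, let class $1$ have probability $1/K+s_i$, and let the other classes be equally likely. Choose $0<s_1\le1/K$, $-1/K\le s_2<0$ and $s_3=0$. Fix $L\in\R$. Consider the networks whose outputs $2,\dots,K$ vanish and whose first output on the three inputs is $(t,0,0)$ or $(0,t,Lt)$, with $t\in\R$. This class is closed under rescaling.

Put $\varepsilon=w_3/w_2$ and $H(t)=F^*(t)+\varepsilon F^*(Lt)$. By \eqref{eq:raw}, the maxima over the two families are $w_1F(\lambda s_1)$ and $w_2H^*(\lambda s_2)$. They are attained at a unique $t>0$ and a unique $t<0$, respectively. Both maximizers predict class $1$ at $x_1$. At $x_2$ they predict classes $1$ and $2$, so their accuracies differ. Choose $w_1$ so that the two maxima agree for $\lambda=1$. Then $\cA^0$ contains both accuracies, and tolerance forces the maxima to agree for every $\lambda$. That is,
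\begin{equation}\label{eq:ratio}
\frac{H^*(\lambda s_2)}{H^*(s_2)}=\frac{F(\lambda s_1)}{F(s_1)},\qquad 0<\lambda\le1 .
\end{equation}

For $L=0$, we have $H^*=F$. Hence $\chi(\lambda)=F(\lambda s)/F(s)$ is the same for all $s$ with $0<|s|\le1/K$. The function $\chi$ is positive, continuous and multiplicative, so $\chi(\lambda)=\lambda^r$. Since $F'(0)=0$, we have $r>1$.

For general $L$, \eqref{eq:ratio} now shows that $F$ and $H^*$ are multiples of $|s|^r$ on $[s_2,0]$. By conjugation, $F^*$ is a multiple of $|t|^{r'}$ on $[F'(s_2),0]$, and so is $H$ on $[t_\varepsilon,0]$, where $H'(t_\varepsilon)=s_2$. We have $F'(s_2)\le t_\varepsilon<0$, and $t_\varepsilon\to F'(s_2)$ as $\varepsilon\to0$. Subtracting, we find that $F^*(Lt)$ is a multiple of $|t|^{r'}$ on $[F'(s_2),0]$. As $L\in\R$ is arbitrary, $F^*$ is positively homogeneous of degree $r'$ on $\R$. This is equivalent to \eqref{eq:power}. \qed

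\subsection{Proof of Corollary \ref{cor:nets}}

By Theorem \ref{thm:main}, it suffices to show that $\cH$ is not recalibrable. Suppose that it is. For any $N$, choose $S=\{x_1,\dots,x_N\}$ on which some $h\in\cH$ takes distinct values, listed in increasing order if $K=2$. For every choice of signs, the sequence $i\pm1/3$ is increasing in $i$. So $M_S$ contains an element whose first logit at $x_i$ is $i\pm1/3$. A network close to this element realizes the same signs with respect to the thresholds $t_i=i$. Hence the pseudo-dimension is infinite, a contradiction. \qed

\end{document}
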